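\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Tagging by Trial and Error:\\
Dimension-Free Inclusion--Exclusion for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The traffic that a set of tags brings to an item can be modeled as the probability that a Markov chain hits a set of states. The person choosing the tags rarely knows this chain, and can only try some tags and count visitors. We ask what such trials reveal about tag sets that were never tried.

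We prove that in every Markov chain, the hitting probabilities of the sets of $O(1/\epsilon)$ states determine the hitting probability of \emph{every} set to within a factor of $1-\epsilon$. The prediction is given by an explicit formula, and its accuracy depends on neither the size of the set nor the chain. This improves on the factor of two given by the classical capacity estimate. We find the sharp error of the formula for reversible chains. With sets of size $O(1/\epsilon^2)$, the result extends to influence in the linear threshold model on arbitrary directed graphs.

It follows that a single round of polynomially many small trials identifies a $(1-\epsilon)$-optimal tag set, and yields a $(1-\frac1e-\epsilon)$-approximation in polynomial time. Both are impossible for general submodular functions. We also show that no fixed trial size allows exact prediction.
\end{abstract}

\section{Introduction}
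\label{sec:intro}

The tags attached to a new song, video or product decide which browsing users will come across it. Rosenfeld and Globerson \cite{RG} model a browsing user as a Markov chain, and define \emph{optimal tagging} as the choice of $k$ tags that maximize the probability of reaching the new item. They show that this probability is monotone and submodular, so the greedy algorithm attains a $(1-\frac1e)$-approximation.

Their paper closes with a difficulty. Tags are chosen by the item's creator, who has no access to the transition probabilities, and the traffic of an untried tag set is a counterfactual quantity. They suggest running the greedy algorithm by trial and error. This takes $k$ successive rounds of experiments, stops at $1-\frac1e$, and says little about the sets that were not tried.

Submodularity alone cannot offer much more. For general monotone submodular functions, polynomially many evaluations cannot beat $1-\frac1e$ \cite{NW}. They cannot give any constant factor in a single round \cite{BS}, and cannot predict all values to within a factor much below $\sqrt n$ \cite{GHIM}. The question is whether a memoryless user is easier to learn about.

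In this paper we show that this is so. Let $f(S)$ be the probability that the chain ever visits the set $S$. For each $m\ge1$ we define a number $C_m(S)$, obtained by solving one linear system whose entries are computed from the values $f(T)$ with $T\subseteq S$ and $|T|\le 2m$. Our main result is that for every Markov chain, every initial distribution and every $S$,
\begin{equation}
\Big(1-\frac{4.1}{m+1}\Big)f(S)\;\le\;C_m(S)\;\le\;f(S).
\label{eq:main}
\end{equation}
The chain may have any number of unobserved states, and we assume nothing about mixing, genericity or the length of the walk. For reversible chains, which include those in the experiments of \cite{RG}, the factor improves to $\frac{m}{m+1}$, and this is sharp. The same formula predicts influence in the linear threshold model \cite{KKT} with relative error $O(1/\sqrt m)$.

Eq.~\eqref{eq:main} is a form of approximate inclusion--exclusion: it recovers the probability of a union of $|S|$ events from their intersections of bounded order. For arbitrary events, even a constant factor requires intersections of order $\Omega(\sqrt{|S|})$ \cite{LN}. The obstacle is that the number of events that occur may be sometimes very small and sometimes very large, and a polynomial of low degree cannot handle both scales. The number of states of $S$ visited by a Markov chain can behave in the same way. However, the states can be \emph{weighted} so that the total weight visited has a single scale. The weights depend on the unknown chain, but they are needed only in the analysis.

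We define the model and the predictor in Sec.~\ref{sec:problem}. In Sec.~\ref{sec:exact} we show that some error is unavoidable. Sec.~\ref{sec:proof} proves the approximation guarantees. Sec.~\ref{sec:opt} treats noisy trials and derives the consequences for optimization, and Sec.~\ref{sec:tagging} applies these to tagging. Sec.~\ref{sec:conc} lists what remains open.

\section{Related Work}
\label{sec:related}

The closest earlier result is due to Benjamini, Pemantle and Peres \cite{BPP}. They use a weighted second moment argument to show that the hitting probability of any set is within a factor of two of its Martin capacity. In our notation their argument gives $C_1(S)\ge f(S)/2$. To our knowledge, this was the best available guarantee from sets of bounded size. The numbers $C_m$ can be read as capacities of higher order, which converge to the hitting probability uniformly over all chains.

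Linial and Nisan \cite{LN} introduced approximate inclusion--exclusion and its link to extremal polynomials. For $d=O(\sqrt n)$, they show that intersections of order at most $d$ determine the union of $n$ arbitrary events only up to a factor of $\Theta(n/d^2)$. Thus Eq.~\eqref{eq:main} has no analogue for general coverage functions, or for the independent cascade model, which can express them.

Other ways of predicting $f$ use richer observations. Coverage functions have accurate sketches, which are built from the underlying set system \cite{Sketch}, while optimizing them from sampled values is hard \cite{BRS}. Reverse sampling for influence maximization uses the graph \cite{BBCL}. Markov chain choice models can be identified from small assortments when one observes \emph{which} state absorbs the walk \cite{GH}. We observe only \emph{whether} it is absorbed. The same objective appears in the interdiction of Markovian evaders \cite{GHP}.

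Several of our tools are classical. For a transient chain, our weights are a rescaling of the equilibrium measure \cite{Chung}, and the exponential law of the associated occupation time follows from Kac's moment formula \cite{FP}. The tail inequality in Lemma~\ref{lem:weights} is the ``new better than used in expectation'' property of reliability theory \cite{BP}. The quantity $1-C_m$ is a Christoffel function, and we bound it using Laguerre polynomials and Sonin's method \cite{Szego}. The determinants in Sec.~\ref{sec:reversible} are those that describe the roots of a random spanning forest \cite{AG}. Sec.~\ref{sec:lt} uses the law of the loop-erased walk \cite{LL,Wilson}, and Sec.~\ref{sec:opt} uses the idea of convex rounding \cite{DRY}.

\section{Problem Formulation}
\label{sec:problem}

We work with a general hitting problem, to which optimal tagging is reduced in Sec.~\ref{sec:tagging}. Let $X_0,X_1,\dots$ be a Markov chain on a finite set $V$, with initial distribution $\pi$ and transition matrix $P$. Both $\pi$ and the rows of $P$ may sum to less than one, and the missing mass is the probability that the user leaves. We write $\prob_i$ and $\E_i$ when the chain starts at $i$. We consider two random sets $R\subseteq V$.
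\begin{itemize}
\item In the \emph{Markov model}, $R$ is the set of all states that the chain visits.
\item In the \emph{threshold model}, $R=\{X_0,\dots,X_{\rho-1}\}$, where $\rho$ is the first time at which the chain leaves or repeats a state.
\end{itemize}
In both cases the objective is
\[
f(S)=\prob[R\cap S\neq\emptyset].
\]
The second model is the live-edge description of linear threshold influence \cite{KKT}; see also \cite[Remark 2.4]{STY}. If $P_{vu}$ is the weight of the edge from $u$ to $v$ and $\pi$ is uniform, then $|V|f(S)$ is the expected number of nodes activated by the seed set $S$.

Both models have a restart property. Let $\tau$ be a stopping time. On $\{\tau<\infty\}$, let $R^\tau$ be the set $R$ computed from the shifted trajectory $X_\tau,X_{\tau+1},\dots$, with $R^\tau=\emptyset$ if the user has left. Given the trajectory up to time $\tau$, the set $R^\tau$ has the law of $R$ under $\prob_{X_\tau}$, and
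\begin{equation}
R\subseteq\{X_0,\dots,X_{\tau-1}\}\cup R^\tau .
\label{eq:restart}
\end{equation}
In the Markov model this inclusion is an equality.

The learner knows a set of candidates $[n]\subseteq V$ and nothing else. An \emph{exact trial} of $T\subseteq[n]$ returns $f(T)$. A \emph{sampled trial} runs one independent walk and reports whether $R$ meets $T$. By inclusion--exclusion, trials of at most $d$ states determine, for $1\le|T|\le d$, the probabilities
\begin{equation}
p(T)=\prob[T\subseteq R]=\sum_{\emptyset\ne U\subseteq T}(-1)^{|U|+1}f(U).
\label{eq:moments}
\end{equation}

Say that a function $\phi$ on subsets of $S$ has degree at most $m$ if it is a linear combination of the functions $A\mapsto\ind{T\subseteq A}$ with $|T|\le m$. Our predictor is
\begin{equation}
C_m(S)=1-\min\big\{\E\,\phi(R\cap S)^2:\ \deg\phi\le m,\ \phi(\emptyset)=1\big\}.
\label{eq:cap}
\end{equation}
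Every such $\phi$ has $\E\,\phi(R\cap S)^2\ge\prob[R\cap S=\emptyset]$, and $\phi=1$ is feasible. Hence $0\le C_m(S)\le f(S)$.

To compute $C_m(S)$, index a vector $\mathbf p$ and a matrix $\Gamma$ by the nonempty subsets of $S$ of size at most $m$, with $\mathbf p_T=p(T)$ and $\Gamma_{TU}=p(T\cup U)$. Writing $\phi(A)=1-\sum_T a_T\ind{T\subseteq A}$ gives
\begin{equation}
C_m(S)=\max_a\,\big(2a^\top\mathbf p-a^\top\Gamma a\big)=\mathbf p^\top\Gamma^{+}\mathbf p ,
\label{eq:formula}
\end{equation}
where $\Gamma^+$ is the pseudoinverse. This uses only trials of at most $2m$ states of $S$.

Finally, call the chain \emph{transient} if the user eventually leaves from every state. In that case let $G=(I-P)^{-1}$ and $g=G^\top\pi$, and denote principal submatrices and subvectors by subscripts. The matrix $G_T$ is invertible, being the corresponding matrix for the chain watched on $T$. Conditioning on the first visit to $T$ gives, in the Markov model,
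\begin{equation}
f(T)=g_T^\top G_T^{-1}\one .
\label{eq:green}
\end{equation}

\section{Impossibility of Exact Prediction}
\label{sec:exact}

By Eq.~\eqref{eq:green}, the $2^n$ values of $f$ depend on only $O(n^2)$ parameters. One might therefore expect trials of some fixed size to determine $f$ exactly. We first show that they do not.

\begin{theorem}
\label{thm:exact}
For every $d\ge3$ there are two Markov chains on $d+1$ states whose objectives agree on all sets of size at most $d$, and differ by at least $(20(d+1))^{-(d+2)}$ on the set of all states.
\end{theorem}

\begin{proof}
Let $n=d+1$ and $\theta=1/(20n)$. Let $N$ be the $n\times n$ matrix with unit diagonal, with $N_{i,i+1}=\theta$ for $1\le i\le n-1$ and $N_{i+1,i}=\theta$ for $2\le i\le n-2$, and with zeros elsewhere. Obtain $N'$ from $N$ by exchanging the entries $(n-1,n)$ and $(n,n-1)$. Put $s_T=\one^\top N_T^{-1}\one$, and define $s'_T$ likewise.

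We first turn $N$ into a chain; the same construction applies to $N'$. The absolute row and column sums of $N^{-1}-I$ are at most $1/(9n)$. So the entries of $u=N^{-1}\one$ and $v=N^{-\top}\one$ lie in $[0.9,1.1]$, and $s=s_{[n]}$ satisfies $1+s\le2n$. The matrix
\[
M=(N+\one\one^\top)^{-1}=N^{-1}-\frac{uv^\top}{1+s}
\]
therefore has negative off-diagonal entries. Its row sums $u/(1+s)$ and column sums $v/(1+s)$ are positive, and each of these vectors sums to less than one. With $D$ the diagonal of $M$, it follows that $P=I-D^{-1}M$ and $\pi=M^\top\one$ define a transient chain. Here $G=(N+\one\one^\top)D$ and $g=D\one$, so Eq.~\eqref{eq:green} gives
\[
f(T)=\one^\top(N_T+\one\one^\top)^{-1}\one=\frac{s_T}{1+s_T}.
\]

If $T\ne[n]$, then $N_T$ and $N'_T$ split into blocks, one for each maximal interval of $T$. No interval contains both $\{1,2\}$ and $\{n-1,n\}$, so corresponding blocks are equal or are transposes of each other. Hence $s_T=s'_T$.

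For $T=[n]$, let $K$ be the inverse of the common symmetric block on $\{2,\dots,n-1\}$, and let $\mathbf e_i$ denote the unit vectors. Solving $Nu=\one$ and $N'u'=\one$ gives
\[
s=2+(\one-\theta\mathbf e_2)^\top K(\one-\theta\mathbf e_{n-1}),\qquad
s'=2+(\one-\theta\mathbf e_2-\theta\mathbf e_{n-1})^\top K\one .
\]
Thus $|s-s'|=\theta^2|K_{2,n-1}|=\theta^{n-1}\det K$. The block is positive definite with unit diagonal, so $\det K\ge1$. The two objectives therefore differ by at least $\theta^{d}/(2n)^2\ge\theta^{d+2}$.
\end{proof}

Predicting to accuracy $\epsilon$ thus requires trials of size $\Omega\big(\log\frac1\epsilon/\log\log\frac1\epsilon\big)$. The two chains can also be placed on any $d+1$ out of $n$ candidates, with the others unreachable. A fixed list of trials of size at most $k$ that separates all these pairs must cover every $(d+1)$-set, and so has length at least $(n/k)^{d+1}$. For a fixed list, the exponent in the number of trials must therefore grow with the accuracy.

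\section{Proof of the Approximation Guarantees}
\label{sec:proof}

Fix a set $S$ with $f(S)>0$. By Eq.~\eqref{eq:cap}, we need a function of low degree that equals one at $\emptyset$ and is usually small when the walk hits $S$.

\subsection{General Chains}
\label{sec:general}

We begin with the weights. For $w\in[0,1]^S$, write $w(A)=\sum_{i\in A\cap S}w_i$ and $Z=w(R)$.

\begin{lemma}
\label{lem:weights}
In both models there is $w\in[0,1]^S$ such that, for all $t\ge0$:
\begin{enumerate}
\item[(a)] $\E(Z-t)_+\le e^{-t}f(S)$ and $\prob[Z>t]\le e^{1-t}f(S)$;
\item[(b)] $\prob_i[Z\le t]\le t$ for every $i\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i,j\in S$ let $H_{ij}=\prob_i[j\in R]$, so that $H_{ii}=1$ and $\E_iZ=(Hw)_i$. By Brouwer's theorem there is $w\in[0,1]^S$ with $w_i=(1-\sum_{j\ne i}H_{ij}w_j)_+$ for all $i$. For this $w$ we have $\E_iZ\ge1$ for every $i\in S$, with equality when $w_i>0$.

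Let $\tau$ be the first time at which the part of $R$ visited so far has weight greater than $t$. It is finite exactly when $Z>t$. In that case $X_\tau$ has positive weight, and the states visited before $\tau$ have total weight at most $t$. By Eq.~\eqref{eq:restart} we have $Z-t\le w(R^\tau)$, and $w(R^\tau)$ has conditional mean one. So for any initial distribution,
\begin{equation}
\E(Z-t)_+\le\prob[Z>t].
\label{eq:nbue}
\end{equation}

Let $J(t)=\E(Z-t)_+=\int_t^\infty\prob[Z>s]\,ds$. Eq.~\eqref{eq:nbue} gives $J'\le-J$ almost everywhere, and also $J(0)\le\prob[Z>0]\le f(S)$. Hence $J(t)\le e^{-t}f(S)$. For $t\ge1$ we have $\prob[Z>t]\le J(t-1)$, and for $t<1$ we have $\prob[Z>t]\le f(S)$. This proves (a). For (b), Eq.~\eqref{eq:nbue} gives $\prob_i[Z>t]\ge\E_iZ-t\ge1-t$.
\end{proof}

Next we need a polynomial in $Z$. Let $L_j$ be the Laguerre polynomials, which are orthonormal for $e^{-x}dx$ on $[0,\infty)$ and satisfy $L_j(0)=1$. Define
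\begin{equation}
y(x)=\frac1{m+1}\sum_{j=0}^mL_j(x)=\frac{L^{(1)}_m(x)}{m+1}=\sum_{j=0}^m\binom mj\frac{(-x)^j}{(j+1)!}.
\label{eq:y}
\end{equation}
We use the following standard facts \cite[Sec.~5.1]{Szego}. The polynomial $y$ solves $xy''+(2-x)y'+my=0$. We have $L_{j+1}'=-L_j^{(1)}$, and the $L_j^{(1)}$ are orthogonal for $xe^{-x}dx$ with squared norms $j+1$. Consequently
\begin{equation}
y(0)=1,\qquad\int_0^\infty y^2e^{-x}dx=\frac1{m+1},\qquad\int_0^\infty x(y')^2e^{-x}dx=\frac m{2(m+1)}.
\label{eq:norms}
\end{equation}

\begin{lemma}
\label{lem:poly}
Let $a\ge0$ and $b\ge1$. If a random variable $Y\ge0$ satisfies $\prob[Y\le t]\le a+bt$ and $\prob[Y>t]\le e^{1-t}$ for all $t\ge0$, then
\[
\E\,y(Y)^2\le a+\frac{3eb}{2(m+1)}.
\]
\end{lemma}

\begin{proof}
Since $y^2$ oscillates, we bound it on $[0,\infty)$ by $\Psi=y^2+x(y')^2/m$. The differential equation gives
\[
\Psi'(x)=(2x-3)\,y'(x)^2/m ,
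\]
so $\Psi$ decreases on $[0,\frac32]$ and increases afterwards. Therefore
\begin{equation}
\E\Psi(Y)=\Psi(\tfrac32)+\int_0^{3/2}|\Psi'(t)|\,\prob[Y\le t]\,dt+\int_{3/2}^\infty\Psi'(t)\,\prob[Y>t]\,dt .
\label{eq:sonin}
\end{equation}
Let $Y_0$ be exponential with mean one. For $t\le\frac32$ we have $t\le(1+t)(1-e^{-t})\le e\,\prob[Y_0\le t]$. We also have $\prob[Y>t]\le e\,\prob[Y_0>t]$, $\Psi(\frac32)\ge0$, and $\int_0^{3/2}|\Psi'|\le\Psi(0)=1$. Comparing Eq.~\eqref{eq:sonin} for $Y$ and for $Y_0$ term by term gives $\E\Psi(Y)\le a+eb\,\E\Psi(Y_0)$. By Eq.~\eqref{eq:norms}, $\E\Psi(Y_0)=\frac3{2(m+1)}$.
\end{proof}

\begin{theorem}
\label{thm:markov}
In the Markov model, for every chain, every $S$ and every $m\ge1$,
\[
\Big(1-\frac{4.1}{m+1}\Big)f(S)\le C_m(S)\le f(S).
\]
\end{theorem}

\begin{proof}
The function $\phi(A)=y(w(A))$ has degree at most $m$, and $\phi(\emptyset)=1$. Let $Y$ have the law of $Z$ conditioned on $R\cap S\ne\emptyset$. Then
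\begin{equation}
C_m(S)\ge1-\E\,\phi(R\cap S)^2=f(S)\big(1-\E\,y(Y)^2\big).
\label{eq:witness}
\end{equation}
Restarting at the first visit to $S$ shows that the law of $Y$ is a mixture of the laws of $Z$ under $\prob_i$, $i\in S$. By Lemma~\ref{lem:weights}, we may apply Lemma~\ref{lem:poly} with $a=0$ and $b=1$. Finally, $3e/2<4.1$.
\end{proof}

\begin{corollary}
If the objectives $f,f'$ of two Markov chains agree on all subsets of $S$ of size at most $2m$, then $f'(S)\ge(1-\frac{4.1}{m+1})f(S)$, and the same holds with $f$ and $f'$ exchanged.
\end{corollary}

\subsection{Reversible and Acyclic Chains}
\label{sec:reversible}

The constant $4.1$ arises because $Y$ is not exactly exponential. For two classes of chains, we can replace $Y$ by a randomized quantity that is. A chain is \emph{reversible} if $\mu_iP_{ij}=\mu_jP_{ji}$ for some positive vector $\mu$, and \emph{acyclic} if no state can be visited twice. The initial distribution remains arbitrary.

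\begin{theorem}
\label{thm:reversible}
In the Markov model, if the chain is transient and is either reversible or acyclic, then $C_m(S)\ge\frac m{m+1}f(S)$ for every $S$ and every $m\ge1$.
\end{theorem}

\begin{proof}
For $i\in S$, let $v_i$ be the probability that the chain started at $i$ never returns to $S$. Conditioning on the last visit to $S$ gives $G_Sv=\one$ and $g_S^\top v=f(S)$. Let $D=\mathrm{diag}(v)$ and $K=G_SD$, so that $K\one=\one$. For $A\subseteq S$ and $t\ge0$ define
\begin{equation}
F_A(t)=\frac{\det(I+tK_{S\setminus A})}{\det(I+tK)}
=\frac{\sum_{T\subseteq S}t^{|T|}\det(K_T)\,\ind{T\cap A=\emptyset}}{\det(I+tK)}.
\label{eq:F}
\end{equation}

We first claim that $F_A(t)=\E e^{-tW_A}$ for a random variable $W_A\ge0$ with finite moments. If the chain is acyclic, then $K$ is triangular in a suitable order and $F_A(t)=\prod_{i\in A}(1+tv_i)^{-1}$. So $W_A$ is a sum of independent exponentials. If the chain is reversible, then $(G_{ij}/\mu_j)$ is symmetric and positive definite, so $K$ has the same principal minors as a positive semidefinite matrix. By Cauchy interlacing, $F_A$ is a product of factors $\frac{1+at}{1+bt}$ with $0\le a\le b$. A factor with $b>0$ equals $\frac ab+(1-\frac ab)\frac1{1+bt}$, the Laplace transform of a mixture of zero and an exponential. This proves the claim.

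Next we average over $A=R\cap S$. By Eq.~\eqref{eq:green} and the matrix determinant lemma, $\det(G_T)(1-f(T))=\det(G_T-\one g_T^\top)$. The expected numerator in Eq.~\eqref{eq:F} is therefore
\[
\det\big(I+t(G_S-\one g_S^\top)D\big)=\det(I+tK)\,\big(1-t\,g_S^\top D(I+tK)^{-1}\one\big).
\]
Since $(I+tK)^{-1}\one=\one/(1+t)$, we obtain
\[
\E F_{R\cap S}(t)=1-f(S)+\frac{f(S)}{1+t}.
\]
Take the variables $W_A$ independent of $R$. Then $W_{R\cap S}$ is zero with probability $1-f(S)$, and is otherwise exponential with mean one.

By Eq.~\eqref{eq:F}, the coefficient of $t^j$ in $F_A(t)$ has degree at most $j$ as a function of $A$. The same then holds for $\E W_A^j$. So $\phi(A)=\E\,y(W_A)$ has degree at most $m$, and $\phi(\emptyset)=1$ because $W_\emptyset=0$. Jensen's inequality and Eq.~\eqref{eq:norms} give
\[
\E\,\phi(R\cap S)^2\le\E\,y(W_{R\cap S})^2=1-f(S)+\frac{f(S)}{m+1}.\qedhere
\]
\end{proof}

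The factor $\frac m{m+1}$ is sharp, and it cannot be improved by any other inclusion--exclusion inequality of order $2m$. By such an inequality we mean a function $\psi$ of degree at most $2m$ with $\psi(A)\le\ind{A\neq\emptyset}$ for all $A$. The functions $1-\phi^2$ in Eq.~\eqref{eq:cap} are examples.

\begin{theorem}
\label{thm:sharp}
For every $m\ge1$ and $\eta>0$ there is a transient reversible chain with $f(V)=1$ on which every such $\psi$ has $\E\psi(R)\le\frac m{m+1}+\eta$.
\end{theorem}

\begin{proof}
Take $r^3$ states and a uniform start. At each step the user leaves with probability $1/r$, and otherwise moves to a uniform state. The number of steps is geometric, and a state is repeated with probability $O(1/r)$. So as $r\to\infty$, every moment of $|R|/r$ converges to that of the exponential distribution.

Suppose the claim fails for every $r$. Averaging $1-\psi$ over permutations of $V$ turns it into $h_r(|A|/r)$, for a polynomial $h_r$ of degree at most $2m$. This polynomial is nonnegative on $\{0,\frac1r,\dots,r^2\}$, and satisfies $h_r(0)\ge1$ and $\E h_r(|R|/r)\le\frac1{m+1}-\eta$.

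The coefficients of $h_r$ are bounded. Otherwise a normalized subsequence would converge to a nonzero polynomial that is nonnegative on $[0,\infty)$ and has zero integral against $e^{-x}$. So a subsequence converges to some $h\ge0$ on $[0,\infty)$ with $h(0)\ge1$ and $\int he^{-x}dx\le\frac1{m+1}-\eta$.

We can write $h=h_1^2+h_2^2+x(h_3^2+h_4^2)$ with $\deg h_1,\deg h_2\le m$ \cite[Sec.~1.21]{Szego}. For $i=1,2$, expanding $h_i$ in $L_0,\dots,L_m$ and applying Cauchy--Schwarz gives $h_i(0)^2\le(m+1)\int h_i^2e^{-x}dx$. Hence $\int he^{-x}dx\ge\frac1{m+1}$, a contradiction.
\end{proof}

\subsection{The Linear Threshold Model}
\label{sec:lt}

In the threshold model the walk has memory. After reaching $S$ it may run into its own past and stop, having collected much less weight than a fresh walk would. Lemma~\ref{lem:weights}(b) concerns only fresh walks, so we must show that this is rare. The first step is that a walk cannot often reach states from which a fresh walk would succeed, unless it often succeeds itself.

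\begin{lemma}
\label{lem:likely}
In the threshold model, the set $U=\{z\in V:\prob_z[R\cap S\ne\emptyset]\ge\frac78\}$ satisfies $f(U)\le4f(S)$.
\end{lemma}

\begin{proof}
Let $\wt(\gamma)$ be the product of the transition probabilities along a path $\gamma$. A \emph{route} to a set is a simple path of positive weight that meets the set exactly at its last state. Then $f(S)=\sum_\gamma\pi(\gamma_0)\wt(\gamma)$, summed over routes to $S$, and similarly for $U$. Note that $S\subseteq U$.

For a route $\gamma=(\gamma_0,\dots,\gamma_r)$ to $S$ and $j<r$, let $\ell_j(\gamma)$ be the probability that the Markov chain started at $\gamma_j$ returns to $\gamma_j$ without visiting $S\cup\{\gamma_0,\dots,\gamma_{j-1}\}$. Let $V_0$ be the set of states outside $S$ from which $S$ can be reached. The quantity $(1-\ell_j(\gamma))^{-1}$ is the diagonal entry at $\gamma_j$ of $(I-P_{V_0\setminus\{\gamma_0,\dots,\gamma_{j-1}\}})^{-1}$. So by Cramer's rule,
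\[
\Delta(\gamma):=\prod_{j<r}\frac1{1-\ell_j(\gamma)}=\frac{\det(I-P_{V_0\setminus\gamma})}{\det(I-P_{V_0})}.
\]
The states of $\gamma$ can be removed from $V_0$ in any order, and each removal contributes a factor of at least one. Hence $\Delta(\gamma')\le\Delta(\gamma)$ for every suffix $\gamma'$ of $\gamma$.

The product $\wt(\gamma)\Delta(\gamma)$ is the probability that the chain started at $\gamma_0$ reaches $S$ along a trajectory whose loop-erasure is $\gamma$ \cite{LL,Wilson}. Indeed, such a trajectory consists of the steps of $\gamma$, with any number of the loops counted by $\ell_j(\gamma)$ inserted at each $\gamma_j$. These products therefore sum to at most one over the routes from a given state. It follows that from each $z\in U$, the routes $\beta$ to $S$ with $\Delta(\beta)\le e$ have total weight at least $\frac78-\frac1e>\frac12$.

Consider the pairs $(\alpha,\beta)$ in which $\alpha$ is a route to $U$, and $\beta$ is a route to $S$ that starts at the end of $\alpha$ and has $\Delta(\beta)\le e$. We have just shown that
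\begin{equation}
\sum_{(\alpha,\beta)}\pi(\alpha_0)\wt(\alpha)\wt(\beta)\ge\tfrac12f(U).
\label{eq:pairs}
\end{equation}
Given a pair, let $x$ be the first state of $\alpha$ that lies on $\beta$. Following $\alpha$ up to $x$ and then $\beta$ from $x$ gives a route $\gamma$ to $S$. The two unused pieces form a closed walk $\omega$ at $x$, and $\wt(\alpha)\wt(\beta)=\wt(\gamma)\wt(\omega)$. The triple $(\gamma,x,\omega)$ determines the pair, because $\alpha$ ends at the first state of $\omega$ in $U$.

Fix $\gamma$. If $\omega$ has length zero, then $x$ is the first state of $\gamma$ in $U$, so there is at most one such triple. Otherwise, $\omega$ returns to $x$ only at its end, and it avoids both $S$ and the states that precede $x$ on $\gamma$. Let $\gamma'$ be the suffix of $\gamma$ that begins at the earliest $x$ occurring in any triple with this $\gamma$. It is also a suffix of some $\beta$, so $\Delta(\gamma')\le e$. The walks $\omega$ of positive length thus have total weight at most
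\[
\sum_j\ell_j(\gamma')\le\ln\Delta(\gamma')\le1 .
\]
Summing over $\gamma$, the left side of Eq.~\eqref{eq:pairs} is at most $2f(S)$.
\end{proof}

\begin{lemma}
\label{lem:small}
In the threshold model, for all $t\ge0$ and $0<\eta\le\frac18$, the weights of Lemma~\ref{lem:weights} satisfy
\[
\prob[R\cap S\neq\emptyset,\ Z\le t]\le\big(4\eta+2t/\eta\big)f(S).
\]
\end{lemma}

\begin{proof}
Let $B=\{z\in V:\prob_z[Z\le t]\le\eta\}$. A walk that misses $S$ has $Z=0$, so $B\subseteq U$ and $f(B)\le4f(S)$. We split the event according to how the walk ends.

Suppose first that it ends by repeating a state of $B$. Let $\tau<\rho$ be its first visit to $B$. The repeated state was first visited at time $\tau$ or later, so the shifted walk ends at the same step. Thus $R^\tau\subseteq R$ and $w(R^\tau)\le t$. By the definition of $B$, this case has probability at most $\eta f(B)\le4\eta f(S)$.

Otherwise, the walk ends by leaving or by moving to a state outside $B$. Let $\mathcal D$ be the event that for some $s\ge1$ we have $w(\{X_0,\dots,X_{s-1}\})\le t$, and at time $s$ the chain has left or is outside $B$. In the present case, the trajectory shifted to its first visit to $S$ satisfies $\mathcal D$. So this case has probability at most $f(S)\max_{i\in S}\prob_i[\mathcal D]$.

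To bound $\prob_i[\mathcal D]$, restart at the first such $s$. With conditional probability at least $\eta$ we have $w(R^s)\le t$, and then $Z\le2t$ by Eq.~\eqref{eq:restart}. Lemma~\ref{lem:weights}(b) now gives $\eta\,\prob_i[\mathcal D]\le\prob_i[Z\le2t]\le2t$.
\end{proof}

\begin{theorem}
\label{thm:lt}
In the threshold model, on every weighted directed graph, for every $S$ and every $m\ge1$,
\[
\Big(1-\frac{12}{\sqrt{m+1}}\Big)f(S)\le C_m(S)\le f(S).
\]
\end{theorem}

\begin{proof}
We may assume $m+1\ge144$. Let $\eta=\frac3{2\sqrt{m+1}}\le\frac18$. Eq.~\eqref{eq:witness} holds in this model too. By Lemmas~\ref{lem:weights}(a) and~\ref{lem:small}, we may apply Lemma~\ref{lem:poly} with $a=4\eta$ and $b=2/\eta$. This gives $\E\,y(Y)^2\le(6+2e)/\sqrt{m+1}\le12/\sqrt{m+1}$.
\end{proof}

\section{Optimization}
\label{sec:opt}

Let $\epsilon_m=4.1/(m+1)$ in the Markov model and $\epsilon_m=12/\sqrt{m+1}$ in the threshold model, and assume $\epsilon_m<1$. Let $\mathcal F$ be any family of feasible subsets of $[n]$, each of size at most $k$, and let $\OPT=\max_{S\in\mathcal F}f(S)$. Maximizing $C_m$ over $\mathcal F$ gives the following.

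\begin{corollary}
\label{cor:opt}
In both models, one round of at most $(n+1)^{2m}$ exact trials identifies a set $S\in\mathcal F$ with $f(S)\ge(1-\epsilon_m)\OPT$. Each trial uses at most $\min(k,2m)$ states.
\end{corollary}

In practice $f(T)$ is estimated by counting visitors, and $\Gamma$ may be nearly singular. Algorithm~\ref{alg} deals with this by adding a ridge term.

\begin{algorithm}[t]
\caption{}
\label{alg}
\begin{algorithmic}[1]
\Function{RunTrials}{$k,m,\zeta$}
  \For{$\emptyset\neq T\subseteq[n]$ with $|T|\le\min(k,2m)$}
    \State Estimate $f(T)$ to within $\pm\zeta$ from sampled trials
  \EndFor
  \State Return the estimates $\tilde p(T)$ given by Eq.~\eqref{eq:moments}
\EndFunction
\Function{Predict}{$S$}\Comment{Makes no further trials}
  \State Form $\tilde{\mathbf p}$ and $\tilde\Gamma$ for $S$ from the estimates $\tilde p(T)$
  \State $r\gets2\cdot4^m(k+1)^m\zeta$
  \State Return $\tilde C_m(S)=\tilde{\mathbf p}^\top(\tilde\Gamma+rI)^{-1}\tilde{\mathbf p}$
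\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:noise}
Let $n\ge2$ and $0<\xi,\delta\le\frac12$. With $n^{O(m)}\xi^{-2}\log(1/\delta)$ sampled trials, all chosen in advance, Algorithm~\ref{alg} guarantees with probability $1-\delta$ that
\[
(1-\epsilon_m)f(S)-\xi\le\tilde C_m(S)\le f(S)+\xi\qquad\text{for all }S\subseteq[n]\text{ with }|S|\le k .
\]
In particular, a maximizer of $\tilde C_m$ over $\mathcal F$ has value at least $(1-\epsilon_m)\OPT-2\xi$.
\end{theorem}

\begin{proof}
Let $\Lambda=(k+1)^m$, $\kappa=\xi/(5\Lambda^3)$ and $\zeta=4^{-m}\kappa$, so that $r=2\Lambda\kappa$. By Hoeffding's inequality and a union bound, the stated number of trials gives every required $f(T)$ to within $\zeta$. Every $p(T)$ is then known to within $\kappa$.

The vectors in Eq.~\eqref{eq:formula} have at most $\Lambda$ coordinates, so $\|\tilde\Gamma-\Gamma\|\le\Lambda\kappa$ and $\tilde\Gamma+rI$ is positive definite. Let $Q(a)=2a^\top\mathbf p-a^\top\Gamma a$, and define $\tilde Q$ from the estimates in the same way. Then
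\[
|\tilde Q(a)-Q(a)|\le\kappa\big(2\|a\|_1+\|a\|_1^2\big)\le\kappa+r\|a\|_2^2 .
\]
Since $\tilde C_m(S)=\max_a(\tilde Q(a)-r\|a\|_2^2)$, we get $\tilde C_m(S)\le f(S)+\kappa$.

For the lower bound, take the vector $a$ that corresponds to $\phi(A)=y(w(A))$. We showed that $Q(a)\ge(1-\epsilon_m)f(S)$. Since $w\in[0,1]^S$, Eq.~\eqref{eq:y} gives $\|a\|_1\le\sum_j\binom mjk^j=\Lambda$. Hence $\tilde C_m(S)\ge Q(a)-\kappa-2r\Lambda^2\ge Q(a)-\xi$.
\end{proof}

Each prediction takes $(k+1)^{O(m)}$ arithmetic operations. The search over $\mathcal F$, however, may take exponential time. It cannot be made polynomial for every accuracy unless $\mathrm P=\mathrm{NP}$, because the problem is APX-hard even for a known acyclic chain \cite{LT}. We now show that the guarantee of the greedy algorithm can be matched in polynomial time, still with one round of small trials.

\begin{theorem}
\label{thm:poly}
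Let $\mathcal F$ consist of all sets of size at most $k$. For every $\epsilon>0$ there is a constant $d$ with the following property. In both models, given $f(T)$ for all $|T|\le d$, a randomized polynomial-time algorithm returns $S\in\mathcal F$ with $\E f(S)\ge(1-\frac1e-\epsilon)\OPT$.
\end{theorem}

\begin{proof}
Let $S^*$ be optimal, and let $w$ and $Z$ be given by Lemma~\ref{lem:weights} for $S^*$. By Lemma~\ref{lem:weights}(b) in the Markov model, or Lemma~\ref{lem:small} in the threshold model, there is $\lambda$ depending only on $\epsilon$ with $\prob[Z\ge1/\lambda]\ge(1-\frac\epsilon3)\OPT$. Let $\eta=\epsilon/(18\lambda^2)$.

We first construct a concave polynomial below $1-e^{-z}$. For $z\ge0$, the Laguerre generating function gives
\[
e^{-z}=\frac1{1+\lambda}\sum_{j\ge0}\Big(\frac\lambda{1+\lambda}\Big)^jL_j(z/\lambda),
\]
and $|L_j(x)|\le e^{x/2}$ for $x\ge0$ \cite{Szego}. So some partial sum $s$ satisfies $|s(z)-e^{-z}|\le\eta e^{z/2\lambda}$.

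A Taylor polynomial $\bar s$ of $e^{z/2\lambda}$ of high enough degree satisfies $|s(z)-e^{-z}|\le2\eta\bar s(z)$ on $[0,\infty)$. Indeed, the one of degree $\deg s+1$ does so outside a bounded interval. Those of higher degree are larger, and they converge uniformly on that interval. The polynomial $u=s+2\eta\bar s$ then satisfies $0\le u(z)-e^{-z}\le3\eta e^{z/2\lambda}$.

Define $h$ by $h(0)=0$, $h'(0)=1$ and $h''=-u$, and let $d=\deg h$. Then $h$ is concave on $[0,\infty)$, and the gap
\[
\chi(z)=1-e^{-z}-h(z)=\int_0^\infty(z-t)_+\big(u(t)-e^{-t}\big)\,dt
\]
is nonnegative and nondecreasing there.

For $x\in\mathbb R^n$ with $x\ge0$ and $\sum_ix_i\le k$, let $x(R)=\sum_{i\in R\cap[n]}x_i$ and $\Phi(x)=\E\,h(x(R))$. This is a concave polynomial in $x$. Its coefficients are constant multiples of the known values $p(T)$, each of which is at most $\max_if(\{i\})\le\OPT$. Projected gradient ascent therefore maximizes it to within $\frac\epsilon3\OPT$ in polynomial time.

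Given the resulting $x$, form $S$ from $k$ independent draws, each of which picks $i$ with probability $x_i/k$. Then
\[
\E f(S)=\E\big[1-(1-x(R)/k)^k\big]\ge\E\big[1-e^{-x(R)}\big]\ge\Phi(x).
\]

It remains to exhibit a good point. Let $x_i=\min(1,\lambda w_i)$ on $S^*$ and $x_i=0$ elsewhere, so that $\min(1,\lambda Z)\le x(R)\le\lambda Z$. By Lemma~\ref{lem:weights}(a),
\[
\E\chi(x(R))\le\E\chi(\lambda Z)\le\OPT\int_0^\infty\lambda e^{-t/\lambda}\cdot3\eta e^{t/2\lambda}\,dt=\tfrac\epsilon3\OPT .
\]
Hence $\Phi(x)\ge(1-\frac1e)(1-\frac\epsilon3)\OPT-\frac\epsilon3\OPT$, which completes the proof.
\end{proof}

\section{Optimal Tagging}
\label{sec:tagging}

We now return to the model of \cite{RG}. There, a state $i$ moves to $j$ with probability $\bar q_{ij}$ if it is not selected. If it is selected, it moves to $j$ with probability $q_{ij}\le\bar q_{ij}$, and to the new item $\sigma$ with the remaining probability $q_{i\sigma}$. The objective is the probability of reaching $\sigma$.

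To express this as a hitting problem, add a state $i'$ for each candidate $i$. Let $i$ move to $j$ with probability $q_{ij}$ and to $i'$ with probability $q_{i\sigma}$. If $q_{i\sigma}>0$, let $i'$ move to $j$ with probability $(\bar q_{ij}-q_{ij})/q_{i\sigma}$. When $i$ is not selected, passing through $i'$ restores the transitions $\bar q_{ij}$. When $i$ is selected, entering $i'$ corresponds to reaching $\sigma$. The traffic of a tag set $S$ is thus the probability that one fixed chain hits $\{i':i\in S\}$. So Theorem~\ref{thm:markov} and all the results of Sec.~\ref{sec:opt} hold for optimal tagging in its full generality.

The chains in the experiments of \cite{RG} have more structure. A tag moves to one of its items with probability proportional to the item's weight. From an item, the user leaves with probability $\epsilon_0>0$, and otherwise moves to a uniformly chosen tag of that item. Here we may instead treat $i'$ as a private item of tag $i$, which has the weight of $\sigma$ and always sends the user back to $i$.

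This chain is reversible. For a tag, let $\mu$ be the total weight of its items, including the private one. For an ordinary item, let $\mu$ be its weight times its number of tags, divided by $1-\epsilon_0$. For a private item, let $\mu$ be its weight. Theorem~\ref{thm:reversible} then shows that $\frac{2m+2}{2m+1}C_m(S)$ has relative error at most $\frac1{2m+1}$. For example, the exact traffic of the sets of at most four tags predicts the traffic of every tag set to within $20\%$, however large the system is.

\section{Conclusions}
\label{sec:conc}

We have shown that the probability that a Markov chain hits a set is determined, to any fixed relative accuracy, by the hitting probabilities of its subsets of constant size. The same holds for influence in the linear threshold model. An item's creator can therefore evaluate untried tag sets, and identify a nearly optimal one, from a single round of visitor counts and without estimating any transition probability.

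Some quantitative questions remain. Theorem~\ref{thm:sharp} shows that the rate $1/m$ is optimal among bounds that are valid for arbitrary events. A predictor designed only for Markov chains might converge faster, and for such predictors we know only that the necessary trial size lies between $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$ and $O(1/\epsilon)$. We do not know whether the factor $\frac m{m+1}$ holds for all chains, or whether the rate $1/m$ holds in the threshold model.

Finally, the number of trials is polynomial for each fixed $\epsilon$, but its exponent is large when $\epsilon$ is small, and we have not tested the method on data. Sec.~\ref{sec:exact} shows that the exponent must grow for a fixed list of small trials. Whether adaptive trials can bring the total down to a polynomial in both $n$ and $1/\epsilon$ is open.

\begin{thebibliography}{99}

\bibitem{AG} L.~Avena and A.~Gaudilli\`ere. Two applications of random spanning forests. \emph{Journal of Theoretical Probability}, 31, 2018.

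\bibitem{Sketch} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden. Sketching valuation functions. In \emph{SODA}, 2012.

\bibitem{BRS} E.~Balkanski, A.~Rubinstein, and Y.~Singer. The limitations of optimization from samples. In \emph{STOC}, 2017.

\bibitem{BS} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{STOC},2018.

\bibitem{BP} R.~E. Barlow and F.~Proschan. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem{BPP} I.~Benjamini, R.~Pemantle, and Y.~Peres. Martin capacity for Markov chains. \emph{Annals of Probability}, 23(3):1332--1346, 1995.

\bibitem{BBCL} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem{Chung} K.~L. Chung. Probabilistic approach in potential theory to the equilibrium problem. \emph{Annales de l'Institut Fourier}, 23(3), 1973.

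\bibitem{DRY} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011.

\bibitem{FP} P.~J. Fitzsimmons and J.~Pitman. Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process. \emph{Stochastic Processes and their Applications}, 79, 1999.

\bibitem{GHIM} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. In \emph{SODA}, 2009.

\bibitem{GH} A.~Gupta and D.~Hsu. Parameter identification in Markov chain choice models. In \emph{ALT}, 2017.

\bibitem{GHP} A.~Gutfraind, A.~Hagberg, and F.~Pan. Optimal interdiction of unreactive Markovian evaders. arXiv:0903.0173, 2009.

\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{LL} G.~F. Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

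\bibitem{LN} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4):349--365, 1990.

\bibitem{LT} P.~Liu and B.~Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

\bibitem{NW} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3(3):177--188, 1978.

\bibitem{RG} N.~Rosenfeld and A.~Globerson. Optimal tagging with Markov chain optimization. In \emph{NIPS}, 2016. arXiv:1605.04719.

\bibitem{STY} G.~Schoenebeck, B.~Tao, and F.-Y. Yu. Limitations of greed: influence maximization in undirected networks re-visited. In \emph{AAMAS}, 2020. arXiv:2002.11679.

\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{Wilson} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.

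\end{thebibliography}

\end{document}
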